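# Dynamic Stable Matching without a Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gao and Zhang recently showed that the player-optimal stable matching can be tracked by players who arrive and depart without notice and see only whether their own proposals are accepted. Their protocol is wrong in $O(t_*+K^2\log T)$ of the first $T$ rounds, where $K$ is the number of arms and $t_*$ is the time of the last arrival or departure. It can also be tuned by a function $g$ to cost $O(g(t_*)+K^2N_g(T))$, where $N_g(T)$ is the number of iterates of $t\mapsto t+g(t)$ below $T$.

We give a short, self-contained proof of both bounds through a simpler deterministic polynomial-time protocol, in which no player leads and no arm is special. Players synchronize by reversing the rule of deferred acceptance: they move on when accepted and stay when rejected. Such movement dies out quickly and can resume only when a timer expires. This one fact drives both the recovery from population changes and the agreement on timer lengths.

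## 1 Introduction

In a fixed two-sided market, player-proposing deferred acceptance (DA) finds the player-optimal stable matching (POSM) [GS62]. When players come and go without notice, the POSM changes and DA has to be run again. The difficulty is to restart it without a common clock or any direct communication.

A small example shows why the players must restart together. Players $p,q,r$ rank three arms as $a\succ b\succ c$, $b\succ a\succ c$ and $a\succ c\succ b$, respectively. Arm $a$ has ranking $q\succ r\succ p$, and arm $b$ prefers $p$ to $q$. The POSM is $\{(p,b),(q,a),(r,c)\}$. After $r$ leaves, it becomes $\{(p,a),(q,b)\}$. Yet if either $p$ or $q$ tries its favorite arm alone, it is rejected exactly as before.

Chen, Gao and Zhang [CGZ26] arrange joint restarts through a leader. The favorite player of a designated arm keeps the others waiting at that arm, collects the absent ones, and then releases them one at a time. We show that the leader can be removed, and that most of the analysis goes with it.

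### 1.1 Our Contributions

**A short proof of the known-preference bounds.** We reprove the main upper bounds of [CGZ26], their Theorems 1 and 2, in the same model and for the same instances, horizons and functions $g$. Those theorems are stated for the protocols of [CGZ26]. We obtain the same guarantees from a new protocol, which is also deterministic and polynomial-time, and we use none of their lemmas. We do not revisit their lower bounds or their learning result.

**Synchronization without a leader.** Between runs of DA, each player replays its last arm until it is rejected or its timer expires. It then walks around the arms, advancing only when accepted. If no walker is accepted in some round, then every winner stays where it is, so the walkers remain blocked until a timer expires. A timer, in turn, expires only after its owner has held an arm for a long time, which guarantees that every earlier run of DA is over. The next completed lap therefore reaches all players.

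This argument replaces the leader, the two special arms, the sweep-isolation lemma and the handoff rule of [CGZ26], together with the proof that no handoff occurs too early.

**Calibration by rounding.** As in [CGZ26], a player computes its timer from the duration of its last cycle. We round this duration up to the next member of a fixed sparse set. The rounding absorbs small timing differences, so exact offsets between players are not needed. One lemma then covers both recovery and maintenance, with no case distinction on the matching, and the number of restarts is bounded by counting members of the set.

### 1.2 Related Work

**Dynamic matching markets.** [BRR97] studied how a labor market returns to stability after retirements and entries. [GZL+26] introduced matching bandits with unannounced arrivals and departures and no global clock. The closest work is [CGZ26], to which the bounds proved here are due. We keep several of its ideas:

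- alternating DA with replay, and visiting every arm to interrupt replaying players;
- pausing at one's first choice before DA starts;
- computing replay lengths from elapsed local time, with a constant-factor delay before each jump by $g$.

The new ingredients are the leaderless walk, its analysis in Lemma 1, and the rounding that this lemma makes possible.

**Synchronization in distributed protocols.** Making a node unresponsive for a while after it fires is a standard device. Examples are the refractory period of [DDP08] and the lock state of [FKS20]. Our DA mode plays this role. Those works have a channel for sending signals, whereas in a market a low-ranked player may be unable to affect anyone's feedback.

**Multi-player bandits and parking.** Cycling through the arms is known as sequential hopping in multi-player bandits; see, e.g., [BP19]. In a rotating frame our walk becomes parking on a circle, or linear probing [KW66], and Lemma 2 uses the usual argument that every car finds a space. Our proof that delayed DA reaches the POSM is the classical one [GS62, MW71], included for completeness.

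## 2 Preliminaries

We use the known-preference model of [CGZ26].

### 2.1 The Dynamic Market

There are $K\ge2$ arms, labeled $0,\dots,K-1$, and rounds $t=1,2,\dots$. Each player is active during an interval of rounds, and at most $K$ players are active at once. There are finitely many arrivals and departures. The last takes effect at the start of round $t_*\ge1$, where the initial market counts as arriving in round $1$.

Each side has fixed, strict and complete preferences over the other, and everyone prefers any partner to none. A matching of the active players is *stable* if no player and arm prefer each other to their assignments. The POSM $m_t^*$ is the stable matching of round $t$ that every active player weakly prefers to all other stable matchings. Write $m^*=m^*_{t_*}$.

### 2.2 Decentralized Protocols

In every round, each active player proposes to one arm, and each arm with proposers accepts the one it likes best. A player knows $K$, its own preferences, its own outcomes, and its local clock $a$, the number of rounds since its arrival. It is told nothing about the other players, $t$, $t_*$ or the horizon.

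### 2.3 Mismatch Cost

Let $M_t$ be the set of accepted pairs in round $t$. The cost of a protocol on instance $I$ up to horizon $T$ is
$$D(T;I)=\#\{t\le T: M_t\ne m_t^*\}.$$
We assume that the final market is nonempty, since otherwise $D(T;I)\le t_*$.

A function $g:\mathbb N_{\ge1}\to\mathbb N_{\ge1}$ is *feasible* if it is non-decreasing, computable in polynomial time, and $\Omega(t)$. As in [CGZ26], put
$$H=4K^2+20K+8,\qquad s_0=H,\qquad s_{j+1}=s_j+g(s_j),\qquad N_g(T)=\#\{j\ge0:s_j<T\}.$$

## 3 Dynamic Matching without a Leader

### 3.1 The Leaderless Deferred Acceptance Protocol

Fix a feasible $g$, and let
$$J=4K^2,\qquad U=4J.$$
Since $K\ge2$, we have $6K\le J$ and $H\le U$. Let $r_j$ be the least multiple of $U$ with $r_j\ge s_j+U$, and define
$$S=\{r_j,\,3r_j: j\ge0\},\qquad F(y)=\min\{L\in S:L>y\}.$$

Algorithm 1 defines the protocol $\Lambda_g$. For $g(t)=t$ we call it Leaderless Deferred Acceptance (L-DA).

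> **Algorithm 1. The protocol $\Lambda_g$ for one player.**
>
> On arrival, set the current arm $x\gets0$ and set $\ell\gets0$. Then repeat the following three modes in order.
>
> 1. **Walk.** In each round, propose to $x$. If accepted, set $x\gets x+1\bmod K$. If rejected, keep $x$.
>
>    The player *pulses* in the first round in which the last $J$ rounds, including the current one, contain $K$ acceptances from this Walk. At the pulse, set $L\gets F(a-\ell)$ and then $\ell\gets a$. Walk for exactly $2K$ more rounds.
>
> 2. **Work.** Set $x$ to the favorite arm, and propose to $x$ in each of $J$ rounds. Ignore rejections in the first $2K$ rounds. After any later rejection, move $x$ one place down the preference list, unless it is already last.
>
> 3. **Replay.** Propose to $x$ until rejected, for at most $L$ rounds. If all $L$ proposals are accepted, the last of these rounds is a *timeout*.

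The current arm carries over from Replay to Walk. In particular, a rejected player starts walking at the arm that has just rejected it.

The only nontrivial computation is that of $F(y)$. It suffices to generate $s_0,s_1,\dots$ up to the first term above $y$. Since $g(t)=\Omega(t)$, this takes $O(\log(y+2))$ evaluations of $g$, all on arguments at most $y$. Thus $\Lambda_g$ runs in polynomial time.

### 3.2 Performance Upper-Bounds

**Theorem 1 (Cumulative Mismatch of L-DA).** *For every $K\ge2$, every instance $I$ and every $T>H$, L-DA satisfies*
$$D(T;I)=O(t_*+K^2\log T).$$

We prove the bound for general $g$ and obtain Theorem 1 as a special case. The proof uses four lemmas, proved in Appendix A. The first is the main point: players cannot keep waking one another up.

**Lemma 1 (Pulses Follow Timeouts).** *If a player pulses in round $e\ge t_*+J$, then there is a timeout in $[e-J,e)$.*

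The second says that walkers alone do not hold each other up for long.

**Lemma 2 (Walks End).**

1. *If all players are in Walk during $2K$ consecutive rounds after $t_*$, then each of these Walks has pulsed before the last of those rounds.*
2. *For every $v\ge t_*$, some player pulses in $(v,\;v+F(v)+J+4K]$.*

Call a round $e$ a *gathering* if it is the first round with a pulse after some timeout $d\ge t_*$. A gathering restarts the whole market, whatever happened earlier.

**Lemma 3 (Gatherings Restore the POSM).** *If $e$ is a gathering, then every player is in Walk in round $e+1$, and the Walk of player $i$ pulses in a round $e_i\in[e,e+2K)$. Moreover, $M_t=m^*$ from round $e+2K+J$ through the first timeout after $e$.*

We say that the length $L$ chosen by $i$ in round $e_i$ is *set at* the gathering $e$. By Lemma 3, no ensuing Replay is interrupted before one of them times out, so a timeout after $e$ exists. By Lemma 2, a pulse follows the first such timeout. The earliest one is again a gathering, which we call the *successor* of $e$.

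**Lemma 4 (Calibration).** *Let $e$ be a gathering with successor $e'$. There is a length $L$ set at $e$ such that $e'-e<L+U$ and every length set at $e'$ equals $F(L)$.*

**Theorem 2 (Cumulative Mismatch of $\Lambda_g$).** *For every $K\ge2$, feasible $g$, instance $I$ and $T\ge1$, the protocol $\Lambda_g$ satisfies*
$$D(T;I)\le 7\bigl(t_*+g(t_*)\bigr)+32K^2\bigl(N_g(T)+11\bigr).$$
*In particular, $D(T;I)=O(g(t_*)+K^2N_g(T))$ for $T>H$, with a constant depending only on $g$.*

*Proof of Theorems 1 and 2.* Take the least $j$ with $s_j\ge t_*$, and put $r=r_j$ and $v=t_*+J$. Either $s_j=H\le U$, or $s_{j-1}<t_*$ and so $s_j\le t_*+g(t_*)$. Hence
$$\max\{v,U\}<r\le t_*+g(t_*)+3U. \tag{1}$$

*Recovery.* Since $F(v)\le r$, Lemma 2 gives a pulse in $(v,\,v+r+J+4K]$. By Lemma 1, it is preceded by a timeout after $t_*$. So there is a gathering $c_0$ with
$$c_0+2K\le v+r+J+6K<3r.$$
A player's local clock never exceeds the round number, and $3r\in S$. Thus every length set at $c_0$ is at most $3r$. Let $c_{n+1}$ be the successor of $c_n$ for $n\ge0$. Lemma 4 gives $c_1<c_0+3r+U<7r$.

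*Maintenance.* Let $n\ge1$. By Lemma 4, all players set the same length $L_n$ at $c_n$, and
$$L_{n+1}=F(L_n)>L_n,\qquad c_{n+1}-c_n<L_n+U.$$
The first timeout after $c_n$ occurs in round $c_n+2K+J+L_n<c_{n+1}$. By Lemma 3, at least $L_n$ rounds of $[c_n,c_{n+1})$ realize $m^*$. So this interval costs less than $U$.

*Counting.* Let $N$ be the number of indices $n\ge1$ with $c_n\le T$. Then $L_1,\dots,L_{N-1}$ are distinct members of $S$ below $T$. Each index $k$ contributes two members $r_k,3r_k>s_k$ to $S$, so $N\le 2N_g(T)+1$. Charging every round before $c_1$ gives
$$D(T;I)\le 7r+U\bigl(2N_g(T)+1\bigr),$$
and (1) with $U=16K^2$ yields the stated inequality.

Finally, $t_*=O(g(t_*))$ by feasibility, and $N_g(T)\ge1$ for $T>H$. This proves Theorem 2. For $g(t)=t$ we have $s_j=2^jH$ and $N_g(T)\le\log_2T$, which proves Theorem 1. ∎

## Appendix A. Analysis of the Protocol

We use two properties that can be read off Algorithm 1.

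- **(P1)** A player that pulses in round $e$ is accepted in that round, and its Walk is accepted by every arm during $(e-J,e]$. Its Walk ends with round $e+2K$ and its Work ends with round $e+2K+J$. If the following Replay times out, it does so in round $e+2K+J+L$.
- **(P2)** A player accepted in Work or Replay proposes to the same arm in the next round. So does a rejected player that spends the next round in Walk.

### A.1 Proof of Lemma 1

Call a round *busy* if some player in Walk is accepted in it.

The population is fixed during the $J$ rounds of $[e-J,e)$. Two Walks of one player are separated by $J$ rounds of Work, so at most one of them meets this interval. Within the interval, that Walk has at most $K$ acceptances up to and including its pulse, because $K$ acceptances within $J$ rounds trigger the pulse. It has at most $2K$ acceptances afterwards. Hence at most $3K^2<J$ rounds of the interval are busy.

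Round $e$ is busy by (P1). So there is a round $t\in[e-J,e)$ such that $t$ is not busy and $t+1$ is. Let $i$ be a player in Walk that is accepted in round $t+1$, say by arm $k$.

Suppose that $i$ was rejected in round $t$. By (P2), it was rejected by $k$, in favor of some player $w$. As $t$ is not busy, $w$ was in Work or Replay. By (P2), $w$ proposes to $k$ again in round $t+1$, so $k$ rejects $i$ again, a contradiction.

Thus $i$ was accepted in round $t$. It was not in Walk then, since $t$ is not busy. So its Replay ended with an acceptance in round $t$, which is a timeout. ∎

### A.2 Proof of Lemma 2

*Part 1.* Say that a player proposing to arm $x$ in round $t$ occupies *slot* $x-t\bmod K$. Two players share a slot exactly when they propose to the same arm. During the given rounds, an accepted player keeps its slot and a rejected player moves one slot back. Each occupied slot contains an accepted player, so it stays occupied.

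Suppose that a player is rejected $K$ times. By the round of its $K$-th rejection it has visited every slot, so all $K$ slots are occupied in that round. Then $K$ other players are accepted in that round, which is impossible. Hence every player has at least $K$ acceptances in the first $2K-1\le J$ rounds, and has pulsed by then.

*Part 2.* Suppose that nobody pulses in the stated interval. Every length chosen by round $v$ is at most $F(v)$. By (P1), every Replay that follows a pulse up to round $v$ ends by round $v+2K+J+F(v)$. During the next $2K$ rounds, all players are therefore in Walks that have not pulsed. This contradicts Part 1. ∎

### A.3 Proof of Lemma 3

*Everyone walks.* Let $e$ be the first round with a pulse after the timeout $d\ge t_*$. Since every length is at least $U=4J$, the player that timed out held one arm in Replay throughout $(d-4J,d]$. By (P1), nobody pulses in $[d-3J,d]$. Hence nobody pulses in $[e-3J,e)$.

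As $2K+J\le2J$, every Work that follows a pulse before $e$ has ended before round $e-J$. So nobody is in Work in round $e+1$. A player in Replay in round $e+1$ would have held one arm throughout $(e-J,e]$, which (P1) excludes because of the pulse at $e$.

Thus, in round $e+1$, all players are in Walks that did not pulse before $e$. These Walks last at least through round $e+2K$. Lemma 2, applied to rounds $e+1,\dots,e+2K$, gives $e_i\in[e,e+2K)$ for every $i$.

*DA terminates.* All players are in Work throughout $W=[e+4K,\;e+2K+J]$. In round $e+4K$ they are all within their first $2K$ rounds of Work, so they propose to their favorite arms. From round $e+6K$ on, no rejection is ignored. From now on we consider only proposals made during $W$.

An accepted player stays where it is. So an arm that receives a proposal remains occupied, and its accepted player can only improve. A player rejected by its last arm would have been rejected by all $K$ arms, which would then hold $K$ other players. Therefore every rejection that is not ignored moves a player down its list.

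There are at most $K(K-1)$ such moves. Since $6K+K(K-1)\le 2K+J$, some round of $W$ has no rejection. Let $M$ be its matching.

*The outcome is $m^*$.* Every arm that a player prefers to its partner in $M$ has rejected it, and holds a better player in $M$. So $M$ is stable.

Let $m$ be any stable matching. It matches every player, since there are at most $K$ of them. Suppose that some player $i$ is rejected by $k=m(i)$ in favor of $w$, and take the earliest round in which this happens. Every arm that $w$ prefers to $k$ rejected $w$ in an earlier round, so none of them is $m(w)$. Also $m(w)\ne k$. Then $(w,k)$ blocks $m$, a contradiction. So no player passes its partner in $m$, and $M=m^*$.

Once all proposals are accepted, (P2) shows that they are repeated as long as everyone is in Work or Replay. This remains the case through the first timeout after $e$. ∎

### A.4 Proof of Lemma 4

Let $e_i$ and $e_i'$ be the pulses of player $i$ at the two gatherings. By Lemma 3, nobody begins another Walk until the first timeout after $e$ has occurred. So $e_i$ and $e_i'$ are consecutive pulses of $i$, and the length that $i$ sets at $e'$ is $F(e_i'-e_i)$.

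Since $e'>e+J$, Lemma 1 gives a timeout $d\in[e'-J,e')$, and $d>e$. It must end the Replay that follows $e_j$ for some player $j$. Let $L$ be the length that $j$ set at $e$. By (P1), $d=e_j+2K+J+L$. Using $1\le e'-d\le J$ and $0\le e_j-e<2K$, we get
$$L+J+2K<e'-e<L+2J+4K<L+U.$$

For every player $i$, the difference $e_i'-e_i$ is within $2K$ of $e'-e$. Since $2J+6K\le U$,
$$L<e_i'-e_i<L+U.$$
All members of $S$, including $L$, are multiples of $U$, so none lies strictly between $L$ and $L+U$. Hence $F(e_i'-e_i)=F(L)$. ∎
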